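# Sharp limits on guaranteed early detection of persistent infection outbreaks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adhikari et al. monitor a hospital by giving each person and location a swabbing rate. Their detection-time objective equals the delay that can be promised, for every start day of an outbreak, when sensors are swabbed periodically but without coordination. We determine how far coordination can improve this promise. We assume perfect tests, unit costs, and infections that persist up to a horizon of $T$ days, and our bounds are asymptotic in $T$.

On some instances no rate vector certifies an average delay below $(\frac12-o(1))\ln T$ times the optimum. We give a polynomial-time algorithm with ratio $(1+o(1))\ln T/\ln\ln T$, and prove that any smaller leading constant is NP-hard to achieve. The same factor is the exact worst-case price of replacing an expected delay by a guaranteed one. For probe scheduling with at most $\ell$ tests per element, our construction improves the known ratio $O(\log\ell)$ for this objective to $O(\log\ell/\log\log\ell)$.

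## Author summary

Random swabbing finds outbreaks quickly on average, but sooner or later it has a long unlucky stretch. A fixed rota can promise a deadline for each outbreak pattern, whenever the outbreak begins. For infections that do not clear, we find out how much this promise costs over long horizons. An asymptotically best efficient method is to draw random lists of people and places once, and then replay them in a fractal pattern.

## Introduction

Adhikari, Lewis, Vullikanti, Jiménez and Prakash [1] use simulated outbreaks of *C. difficile* to decide whom to swab and how often. For the probability of detection they obtain a constant-factor approximation. For the time of detection (their Problem 2) they propose the heuristic HaiEarlyDetect, with no performance bound.

Their time objective has an unusual form. A sensor with rate $r$ is taken to report on its $(1/r)$-th infected day, and an outbreak is charged the earliest report. Under random swabbing this is a minimum of expectations, which differs from the expected time of the first report. Under periodic swabbing it has an exact meaning: it is the delay guaranteed for all start days and all relative phases of the sensors. A hospital can choose the phases, however, and need not swab at regular intervals. We ask how much better the guarantee can then be.

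Earlier work on outbreaks mostly selects a fixed set of sensors [2, 3]. Mahmoody et al. [4] schedule probes for events that each affect a single node. The closest work is by Cohen et al. [5], on silent failures in computer networks. Their objective $\mathsf{E}_e\mathsf{M}_t$ is ours with one swab per step, simultaneous infections and no horizon. They prove it NP-hard, and obtain an $O(\log\ell)$-approximation by turning a random schedule into a deterministic one. Here $\ell$ bounds the number of tests that detect any one failure. Other logarithmic bounds appear in [6]. We know of no earlier sublogarithmic ratio or inapproximability factor for this objective.

We follow [5] in starting from a random schedule. The new ingredients are a pattern in which each swab serves many time scales at once, and a matching bound on how many scales a swab can serve.

## Materials and methods

### Data

The input is a set $V$ of $n$ agents (people and locations), a horizon $T$, an integer budget $1\le B\le n$, and a list of outbreaks $i$ with rational weights $w_i\ge0$. Weights abbreviate repeated simulations.

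The days of an outbreak are numbered from 1. Agent $v$ is first infected on day $t(v,i)\in\{1,\dots,T,\infty\}$. Throughout, swabs are perfect and have unit cost, and infections are **persistent**: an infected agent stays infected through day $T$.

### Rota selection

A *rota* $\sigma$ is a periodic sequence of sets $\sigma_d\subseteq V$, the agents swabbed on calendar day $d$. It is *feasible* if the average of $|\sigma_d|$ is at most $B$.

Suppose that day $k$ of outbreak $i$ falls on calendar day $s+k$. The detection time is the least $k\le T$ for which some $v\in\sigma_{s+k}$ has $t(v,i)\le k$. As in [1], it is $T$ if there is no such $k$. The *guaranteed detection time* $W(i|\sigma)$ is the maximum of this time over $s$.

**Problem (guaranteed detection).** *Find a feasible rota minimizing $W(\sigma)=\sum_i w_iW(i|\sigma)$.*

We write OPT for the minimum, and put
$$\gamma=\frac{\ln T}{\ln\ln T}.$$

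### Our methods

Fix an integer $m\ge20$ and let $\epsilon=1/m$. We always take $T$ sufficiently large in terms of $m$. The notation $O(\epsilon)$ hides absolute constants, and $o(1)$ refers to $T\to\infty$. All proofs are in S1 Text.

**The template.** We first write abstract *letters* on the calendar. Each letter will later stand for a random list of agents.

Suppose a block of letters is reused throughout the calendar. Cutting it $a$ times into $m$ parts produces only $m^a$ different pieces. A union bound over these pieces needs a density of letters roughly proportional to $a$. We obtain that density by squeezing the same letters into a fraction of order $1/a$ of the block, and we fill the vacated space with smaller blocks. There are about $\ln T$ scales, and a block now serves about $\sum_a 1/a\approx\ln\ln T$ of them.

Formally, set
$$H=\lceil\log_mT\rceil,\quad A=\lceil H/\ln^2H\rceil,\quad a_0=m^3,\quad \Gamma=(1+3\epsilon)\gamma,\quad \omega=\frac{a_0\ln m}{\Gamma}.$$
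Let $h_0$ be the largest integer with $m^{h_0}\le\epsilon\Gamma$. For $a\ge0$, let $p_a$ be the largest integer power of $1-\epsilon$ that is at most $a_0/(a+a_0)$. Then $p_0=1$, each ratio $p_{a+1}/p_a$ is $1$ or $1-\epsilon$, and
$$(1-\epsilon)\frac{a_0}{a+a_0}\le p_a\le\frac{a_0}{a+a_0}.\tag{1}$$

For $h_0\le h\le H$, a *cell of level $h$* is an interval of days $[jm^h,(j+1)m^h)$. A cell above level $h_0$ has $m$ children. We assign *ages* from the top down.

- Cells of level $H$ have age 0.
- The children of a cell of age $A-1$ have age 0.
- The children of a cell of age $a<A-1$ have age $a+1$, except that the first child has age 0 if $p_{a+1}<p_a$.

A *root* is a cell of age 0. The *owner* of a cell is the smallest root containing it. A cell is *terminal* if it has age $A-1$ or level $h_0$.

A terminal cell $C$ of age $a$ receives $\lceil\omega|C|/p_a\rceil$ letters, which we call letters of its owner. All letters of one root are distinct. Roots of the same level are translates of one another, and use **the same letters** in corresponding terminal cells. Roots of different levels use different letters.

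**Lemma 1.** *The letters can be placed on days of their terminal cells, with period $m^H$ and at most one letter per day. Let $0<\lambda\le1$, and mark the letters independently, each with probability at least $1-e^{-\lambda}$. Let $G$ be the least number such that any $G$ consecutive days carry a marked letter ($G=\infty$ if none is marked). Then*
$$\mathbb E\min(G,T)\le(1+O(\epsilon))\,\gamma/\lambda .$$

**From rates to a rota.** A rate vector $\mathbf r\in[0,1]^V$ is *feasible* if $\sum_v r_v\le B$. Put
$$\Lambda_i(k)=\sum_{v:\,t(v,i)\le k}r_v .$$
We choose rates by the following time-indexed linear program, over feasible $\mathbf r$ and $y\ge0$:
$$\min\sum_iw_i\sum_{k=1}^Tk\,y_{ik}\quad\text{subject to}\quad\sum_{k=1}^Ty_{ik}=1,\qquad\sum_{j\le k}\frac{y_{ij}}j\le\Lambda_i(k)\ \ \text{for }k<T.\tag{2}$$

**Algorithm 1** ReplayDetect

```
Require: outbreaks, budget B, horizon T
1: Solve program (2) to obtain rates r
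2: for each letter of the template do
3:    Form its panel from B independent draws, each giving agent v
      with probability r[v]/B and nobody otherwise
4: Return the rota that swabs, each day, the panel of that day's letter
```

**Lemma 2.** *Run steps 2–4 with any feasible $\mathbf r$. For every outbreak $i$, every $k\le T$ and every $0<\lambda\le\min(1,\Lambda_i(k))$,*
$$\mathbb E\,W(i|\sigma)\le k+(1+O(\epsilon))\,\gamma/\lambda .$$

**A bound for all patterns.** The next lemma shows that no arrangement of letters improves on Lemma 1. Let
$$M=T!,\qquad\mathcal S=\{g\in\mathbb Z: m<g\le T/(2\gamma)\},\qquad K=\sum_{g\in\mathcal S}\frac1g=(1-o(1))\ln T.$$

**Lemma 3.** *Let each of $M$ consecutive days carry an arbitrary finite set of letters, with $bM$ occurrences in total. Mark the letters independently with probability $1/g$. Let $Y_g$ be the length of the longest run of days without a marked letter, capped at $T$. Then*
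$$\sum_{g\in\mathcal S}g^{-2}\,\mathbb E Y_g\ \ge\ K\gamma\,\bigl(2-9\epsilon-(1+2\epsilon)b\bigr).$$

**Baseline methods.** We compare with two quantities attached to a rate vector. The first is the detection time in Problem 2 of [1], which for persistent infections is
$$D(i|\mathbf r)=\min\Bigl(T,\ \min_v\bigl(t(v,i)-1+\lceil1/r_v\rceil\bigr)\Bigr).$$
Swabbing each $v$ every $\lceil1/r_v\rceil$ days gives $W(i|\sigma)\le D(i|\mathbf r)$, with equality for the phases that are worst for $i$.

The second is $R(i|\mathbf r)$, the true expected detection time when each $v$ is swabbed independently each day with probability $r_v$. We write $D(\mathbf r)$ and $R(\mathbf r)$ for the weighted sums over outbreaks.

## Results

In Theorems 1–4, $\eta>0$ is arbitrary and $T$ is sufficiently large in terms of $\eta$. Infections are persistent, and swabs are perfect and have unit cost.

### What a rate vector can certify

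**Theorem 1.** *There is an instance on which every feasible rate vector has $D(\mathbf r)\ge(\frac12-\eta)\ln T\cdot\mathrm{OPT}$.*

This loss belongs to the formulation. It would remain if HaiEarlyDetect were replaced by an exact solver.

### The best ratio in polynomial time

**Theorem 2.** *A derandomized version of ReplayDetect runs in time polynomial in $T$ and the input size. It returns a rota with at most $B$ swabs on every day and $W(\sigma)\le(1+\eta)\gamma\cdot\mathrm{OPT}$.*

**Theorem 3.** *For each fixed sufficiently large $T$, it is NP-hard to approximate OPT within a factor $(1-\eta)\gamma$. This holds even if every infection begins on day 1.*

The approximation threshold is therefore $\ln T/\ln\ln T$, including the leading constant.

### Guaranteed versus expected time of detection

**Theorem 4.** *For every feasible $\mathbf r$, steps 2–4 of ReplayDetect give $\mathbb E\,W(i|\sigma)\le(1+\eta)\gamma\,R(i|\mathbf r)$ for every outbreak $i$. Conversely, some instance has a feasible $\mathbf r$ with $\mathrm{OPT}\ge(1-\eta)\gamma\,R(\mathbf r)$.*

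Steps 2–4 never look at the simulations, so the upper bound also covers persistent outbreaks that were not simulated. The lower bound needs no complexity assumption.

### Outbreaks of bounded size

Now take the model of [5]: there is one swab per step, there is no horizon, and outbreak $i$ infects a nonempty set $S_i$ at its start. For a probability vector $\mathbf q$ on $V$, let $Q_i=\sum_{v\in S_i}q_v$. The best expected time of a memoryless schedule is the value of the convex program
$$\mathrm{MEM}=\min_{\mathbf q}\sum_i w_i/Q_i .$$
Taking $\mathbf q$ to be the frequencies of an optimal rota shows that $\mathrm{MEM}\le\mathrm{OPT}$ [5].

**Theorem 5.** *In this model, suppose all $|S_i|\le\ell$. A randomized polynomial-time algorithm describes a rota with $\mathbb E\,W(\sigma)=O(\log\ell/\log\log\ell)\cdot\mathrm{MEM}$. The largest possible ratio $\mathrm{OPT}/\mathrm{MEM}$ is $\Theta(\log\ell/\log\log\ell)$.*

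Lemma 4.6 in the arXiv version of [5] states that this ratio can be $\Omega(\log\ell)$. Theorem 5 contradicts that part of the lemma. None of our proofs uses it.

## Discussion

The results are asymptotic. We claim no practical gain at the 200-day horizon of [1], and our hard instances are not calibrated hospital simulations.

Persistence cannot be dropped from Theorem 2. It is NP-hard to distinguish set systems in which $B$ sets cover everything from those in which any $B$ sets miss nearly a $1/e$ fraction [7]. Treat sets as agents, and elements as outbreaks that can be seen on day 1 only. In the first case every outbreak can be guaranteed time 1. In the second, every feasible rota has a day with at most $B$ swabs, so nearly a $1/e$ fraction of outbreaks have guaranteed time $T$.

Infections that last for a long time but clear before the horizon lie between these two cases, and their threshold remains open.

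## Conclusion

For persistent infections, the rate formulation of [1] can lose a factor of order $\ln T$ in the delay it certifies. Replaying random panels in a fractal pattern reduces the loss to $(1+o(1))\ln T/\ln\ln T$. Unless P = NP, no efficient method has a smaller leading term.

## Supporting information

**S1 Text. Proofs.**

### Proof of Lemma 1

*Counting letters.* All terminal cells owned by one root have the same age $a^*$. If the root owns a cell $C$ of age $a$, these terminal cells fill exactly a fraction $p_{a^*}/p_a$ of $C$. Since $\omega m^{h_0}>\omega\epsilon^2\Gamma\ge m$, rounding up costs a factor of at most $1+\epsilon$. Hence
$$\frac{\omega|C|}{p_a}\ \le\ \#\{\text{letters of the owner in }C\}\ \le\ (1+\epsilon)\frac{\omega|C|}{p_a}.\tag{3}$$

*Placing letters.* Within one period, process the terminal cells from smallest to largest and put their letters on free days. Cells are nested or disjoint. So this succeeds if, for every cell $C$, the terminal cells inside $C$ hold at most $|C|$ occurrences of letters.

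Each such terminal cell belongs to the owner of $C$ or to a root strictly inside $C$. Let $\nu$ be the expected number of roots strictly inside $C$ that contain a uniformly random day of $C$. If $C$ has age $a$, then by (3) the number of occurrences is at most
$$(1+\epsilon)\,\omega|C|\,(1/p_a+\nu).$$

Follow the random day down the levels, continuing the age rule indefinitely with independent uniform choices of child. The level differences between successive roots are independent copies of a variable $X\le A$, with $\Pr(X>a)=p_a$ for $a<A$. By (1),
$$\mathbb EX\ge(1-\epsilon)\,a_0\ln(1+A/a_0).$$
The number of roots counted by $\nu$ is at most the first index $N$ with $X_1+\dots+X_N>H$. This sum is at most $H+A$, so Wald's identity gives $\nu\le(H+A)/\mathbb EX$. The number of occurrences divided by $|C|$ is therefore at most
$$\frac{1+\epsilon}{1-\epsilon}\cdot\frac{\ln m}{\Gamma}\left(A+a_0+\frac{H+A}{\ln(1+A/a_0)}\right)=(1+o(1))\,\frac{1+\epsilon}{1-\epsilon}\cdot\frac\gamma\Gamma<1 .$$

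*Bounding gaps.* Put $x_0=(1+4\epsilon)\Gamma/\lambda$. Let $x$ be an integer with $x_0\le x\le T$, and put $u=x/x_0$. Choose $h$ with $\epsilon^2x<m^h\le\epsilon x$. Then $h_0\le h\le H$.

Any $x$ consecutive days contain $c=\lfloor x/m^h\rfloor-1$ consecutive cells of level $h$, and $cm^h\ge(1-2\epsilon)x$. By (1) and (3), a level-$h$ cell of age $a$ holds at least $(a+a_0)m^h\ln m/\Gamma$ letters of its owner. Consider two kinds of bad event.

(a) Some $c$ consecutive level-$h$ cells have the same owner, and none of its letters in them is marked.

(b) Some level-$h$ cell lies at an end of its owner, and none of the owner's letters in it is marked.

If neither occurs, then $G\le x$. To see this, take $c$ consecutive cells. Either they share an owner, or two adjacent ones have different owners. In the second case, an owner of smallest size among these two cannot contain both cells, so the cell it owns lies at its end.

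For cells of age $a$, all owners have level $h+a$ and use the same letters. Thus (a) involves at most $m^a$ different sets of letters. As $(1+4\epsilon)(1-2\epsilon)\ge1+\epsilon$, each set is unmarked with probability at most $m^{-(1+\epsilon)u(a+a_0)}$. Event (b) involves at most two sets, each unmarked with probability at most $m^{-\epsilon^2u(a+a_0)}$.

Using $a_0=m^3$ and $1-m^{-\epsilon^2}\ge\epsilon^2$, we get
$$\Pr(G>x)\le3\sum_{a\ge0}m^{-\epsilon^2u(a+a_0)}\le3m^{2-mu}\le\epsilon e^{-u}.$$
Summing $\Pr(G>x)$ over $0\le x<T$ gives
$$\mathbb E\min(G,T)\le x_0+1+\epsilon x_0=(1+O(\epsilon))\gamma/\lambda.\qquad∎$$

### Proof of Lemma 2

Mark a letter if its panel contains an agent with $t(v,i)\le k$. The marks are independent, and a letter is unmarked with probability $(1-\Lambda_i(k)/B)^B\le e^{-\lambda}$.

Whatever the start day, one of the days $k,\dots,k+G-1$ of the outbreak carries a marked letter. By persistence, $W(i|\sigma)\le k+\min(G,T)$. Now apply Lemma 1. ∎

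### Proof of Lemma 3

We find an unmarked window by a weighted second moment, a method familiar from percolation on trees [8]. We then average over $g$.

Fix an integer $j_0\ge m$ with $2mj_0e^{-\epsilon j_0}\le\epsilon$. Let $f_\beta>0$ be the fraction of days carrying letter $\beta$, so that $\sum_\beta f_\beta=b$.

*One scale.* Fix $g\in\mathcal S$ and put
$$\lambda=-\ln(1-1/g)\le\frac{1+\epsilon}{g},\qquad j_\beta=\ln\frac1{2\gamma gf_\beta}.$$
Call $\beta$ *rare* if $j_\beta\ge j_0$, and *frequent* otherwise. Define
$$I_g=\sum_{\beta\text{ rare}}\frac{f_\beta}{j_\beta},\qquad J_g=\frac2g\sum_{\beta\text{ frequent}}\min(1,e^{-j_\beta})=4\gamma\sum_{\beta\text{ frequent}}f_\beta\min(1,e^{j_\beta}).$$
Let $x=\lfloor(1-3\epsilon)\,g\min(2\gamma,1/I_g)\rfloor$, so that $x\le2\gamma g\le T$. We claim that
$$\Pr(Y_g\ge x)\ge1-\epsilon-2mJ_g.\tag{4}$$

We may assume $x\ge1$. Cut the $M$ days into windows of length $x$. Letter $\beta$ occurs in at most a fraction $xf_\beta\le e^{-j_\beta}$ of the windows.

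Let $P_s$ and $F_s$ be the sets of rare and frequent letters in window $s$, and put $u_s=\lambda\sum_{\beta\in P_s}1/j_\beta$. The average of $u_s$ is at most $\lambda xI_g\le1-2\epsilon$. The average of $\lambda|F_s|$ is at most $J_g$. Call $s$ *good* if
$$u_s\le1-\epsilon\qquad\text{and}\qquad\lambda|F_s|\le2mJ_g.$$
By Markov's inequality, the two conditions fail on fractions at most $1-\epsilon$ and $\epsilon/2$ of the windows. So at least a fraction $\epsilon/2$ are good.

Let $Z$ be the average, over good $s$, of $e^{\lambda|P_s|}\mathbf 1[P_s\text{ is unmarked}]$. Then $\mathbb EZ=1$, and $\mathbb EZ^2$ is the average of $e^{\lambda|P_s\cap P_{s'}|}$ over good $s$ and $s'$.

Fix a good $s$, and list $P_s$ as $\beta_1,\beta_2,\dots$ in nondecreasing order of $j_\beta$. Since $\lambda k/j_{\beta_k}\le u_s$, we have $\lambda k\le(1-\epsilon)j_{\beta_k}$. Telescoping over the common letters gives
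$$e^{\lambda|P_s\cap P_{s'}|}-1\le\sum_k\mathbf 1[\beta_k\in P_{s'}]\,\lambda e^{\lambda k}.$$
At most a fraction $2me^{-j_\beta}$ of the good windows contain $\beta$. The average of the right side over good $s'$ is therefore at most
$$2m\sum_{\beta\in P_s}\lambda e^{-\epsilon j_\beta}\le2m\,j_0e^{-\epsilon j_0}\,u_s\le\epsilon,$$
because $je^{-\epsilon j}$ decreases for $j\ge m$. By Chebyshev's inequality, $\Pr(Z=0)\le\epsilon$.

When $Z>0$, take the first good window with $P_s$ unmarked. This choice depends only on the rare letters. So $F_s$ is also unmarked with conditional probability $e^{-\lambda|F_s|}\ge1-2mJ_g$. This proves (4).

We have $\min(2\gamma,1/I_g)\ge2\gamma-\gamma^2I_g$ and $\epsilon\gamma\ge1$. Hence (4) gives
$$\frac{\mathbb EY_g}g\ge\frac xg-2\gamma(\epsilon+2mJ_g)\ge\gamma\,(2-9\epsilon-\gamma I_g-4mJ_g).\tag{5}$$

*All scales.* Fix a letter $\beta$ and an integer $k$. The values $g\in\mathcal S$ with $k\le j_\beta<k+1$ lie in an interval whose endpoints have ratio $e$. Their reciprocals therefore sum to at most $1+\epsilon$. Moreover, at most $\ln T+2$ values of $k$ occur for this letter. Summing over $k$ and then over $\beta$ gives
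$$\sum_{g\in\mathcal S}\frac{I_g}g\le(1+\epsilon)\,b\,\bigl(1+\ln(\ln T+2)\bigr),\qquad\sum_{g\in\mathcal S}\frac{J_g}g\le4\gamma(1+\epsilon)\,b\,(j_0+2).$$
Since $K=(1-o(1))\ln T$, it follows that
$$\frac1K\sum_{g\in\mathcal S}\frac{\gamma I_g+4mJ_g}{g}\le(1+\epsilon+o(1))\,b,$$
where the $o(1)$ term depends only on $m$ and $T$. Multiply (5) by $1/g$ and sum over $\mathcal S$. ∎

### Proof of Theorem 1

Let $V=\mathbb Z_M$, $B=1$ and $N=\lfloor T/\ln T\rfloor$. For each $g\le N$ and each residue class modulo $g$, include an outbreak of weight $g^{-3}$ that infects this class on day 1. Swabbing agent $d\bmod M$ on day $d$ detects it within $g$ days. Hence
$$\mathrm{OPT}\le\sum_{g\le N}1/g=(1+o(1))\ln T.$$

Sort any feasible rates as $r_1\ge r_2\ge\cdots$, and put $\tilde r_k=\max(r_k,1/T)$. Then $\sum_{k\le N}\tilde r_k\le1+o(1)$. The $g$ classes modulo $g$ are disjoint, so their values of $D$ sum to at least $\sum_{k\le g}1/\tilde r_k$.

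Let $c_k=\sum_{g=k}^Ng^{-3}\ge\frac12(k^{-2}-N^{-2})$. By Cauchy–Schwarz,
$$D(\mathbf r)\ge\sum_{k\le N}\frac{c_k}{\tilde r_k}\ge(1-o(1))\Bigl(\sum_{k\le N}\sqrt{c_k}\Bigr)^2\ge\Bigl(\frac12-o(1)\Bigr)\ln^2T.$$
The last step uses only the terms with $k\le N/\ln T$. ∎

### Proof of Theorem 2

Given a feasible rota, let $r_v$ be the frequency of $v$, and let $y_{ik}=1$ for $k=W(i|\sigma)$ and 0 otherwise. If this $k$ is less than $T$, any $k$ consecutive days include a swab of an agent with $t(v,i)\le k$. Hence $\Lambda_i(k)\ge1/k$. As $\Lambda_i$ is nondecreasing, the constraints of (2) hold, and its value is at most OPT.

Take an optimal solution of (2). For outbreak $i$, put $z=\sum_jj\,y_{ij}\ge1$ and $k=\lfloor z/\epsilon\rfloor$. If $k\ge T$, then $W(i|\sigma)\le z/\epsilon$ for every rota. Otherwise, Markov's inequality and Cauchy–Schwarz give
$$(1-\epsilon)^2\le\Bigl(\sum_{j\le k}y_{ij}\Bigr)^2\le z\sum_{j\le k}\frac{y_{ij}}j\le z\,\Lambda_i(k),$$
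and we apply Lemma 2 with $\lambda=(1-\epsilon)^2/z$. Since $1/\epsilon\le\epsilon\gamma$ for large $T$, both cases give $\mathbb E\,W(i|\sigma)\le(1+O(\epsilon))\gamma z$. Sum over $i$, and choose $m$ large in terms of $\eta$.

These proofs bound $W(\sigma)$ by a constant plus a weighted sum of polynomially many indicators, namely those in (a) and (b). What they estimate is the expectation of this bound. Each indicator says that given panels avoid a given set of agents, so its conditional expectation is an explicit product. We can therefore fix the draws one at a time without increasing the conditional expectation of the bound. ∎

### Proof of Theorem 3

A Label Cover instance is a biregular bipartite graph on $(U,U')$, with a map $\pi_{uu'}:\Sigma\to\Sigma'$ on each edge. A labeling $\mathcal L$ satisfies the edge if $\pi_{uu'}(\mathcal L(u))=\mathcal L(u')$. We use the following theorem [9, 10] (see [7] for regularity).

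> For every $\delta>0$ there are fixed alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish instances where all edges can be satisfied from instances where at most a fraction $\delta$ can.

The reduction follows the style of Feige [7], with residue classes at all scales in place of his partitions. Put $C=M^2/\epsilon$ and $\delta=\epsilon/(MC)^2$.

*Construction.* The agents are the triples $(u,\alpha,t)\in U\times\Sigma\times\mathbb Z_M$, and $B=|U|$. A random *star* consists of a uniform $u'\in U'$ and independent uniform neighbors $u_t$ of $u'$, one for each $t\in\mathbb Z_M$. Each $u_t$ is uniform on $U$.

For each star, each $g\in\mathcal S$ and each map $\phi:\Sigma'\to\mathbb Z_g$, create an outbreak. On day 1 it infects exactly the agents $(u_t,\alpha,t)$ with
$$\phi(\pi_{u_tu'}(\alpha))\equiv t\pmod g.$$
Its weight is $g^{-2}$ times the probability of this star and this $\phi$, where $\phi$ is uniform. For fixed $T$ the instance has polynomial size, even if weights are replaced by repetitions.

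*Completeness.* Suppose $\mathcal L$ satisfies all edges. On day $d$, swab $(u,\mathcal L(u),d\bmod M)$ for every $u$. An outbreak has one of its agents swabbed whenever $d\equiv\phi(\mathcal L(u'))\pmod g$, so it is detected within $g$ days. Thus $\mathrm{OPT}\le K$.

*Soundness.* Suppose no labeling satisfies more than a fraction $\delta$ of the edges. Given a feasible rota, choose $M$ consecutive days with at most $BM$ swabs in total. Let $L(u)$ be the set of labels $\alpha$ such that some $(u,\alpha,t)$ is swabbed on these days. The average of $|L(u)|$ is at most $M$.

Say that a star *collides* if the sets $\pi_{u_tu'}(L(u_t))$, for $t\in\mathbb Z_M$, are not pairwise disjoint. By Markov's inequality, some $|L(u_t)|$ exceeds $C$ with probability at most $M^2/C=\epsilon$.

For fixed $t\ne t'$, let $p$ be the probability that both lists have size at most $C$ and their projections meet. Label each $u$ uniformly from $L(u)$. Independently, label each $u'$ by projecting a uniform label from the list of a uniform neighbor. Use arbitrary labels when lists are empty. This satisfies an expected fraction at least $p/C^2$ of the edges, so $p\le C^2\delta$. A star therefore collides with probability at most $\epsilon+M^2C^2\delta=2\epsilon$.

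For a given star, let each chosen day $d$ carry the letters $\pi_{u_tu'}(\alpha)$ with $(u_t,\alpha,t)\in\sigma_d$. Let $bM$ be the number of occurrences. A swab of $(u,\alpha,t)$ contributes only if $u_t=u$, which has probability $1/B$. Hence $\mathbb Eb\le1$.

If the star does not collide, each letter $\beta$ that occurs comes from a unique index $t(\beta)$. Mark it if $\phi(\beta)\equiv t(\beta)\pmod g$. The marks are independent and have probability $1/g$. An agent of the outbreak is swabbed on exactly those chosen days that carry a marked letter. Starting the outbreak at the beginning of the longest unmarked run shows that its guaranteed time is at least $Y_g$.

Apply Lemma 3 to each star that does not collide, and discard the others. This gives
$$W(\sigma)\ge K\gamma\bigl((1-2\epsilon)(2-9\epsilon)-(1+2\epsilon)\bigr)\ge(1-15\epsilon)K\gamma.$$
Choose $m$ with $15\epsilon<\eta$. ∎

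### Proof of Theorem 4

Let $\tau$ be the detection time of outbreak $i$ under random swabbing. Put $z=\mathbb E\tau=R(i|\mathbf r)$ and $k=\lfloor z/\epsilon\rfloor$. If $k\ge T$, then $W(i|\sigma)\le z/\epsilon$. Otherwise,
$$1-\epsilon\le\Pr(\tau\le k)\le\sum_{j\le k}\Pr(\tau\ge j)\,\Lambda_i(k)\le z\,\Lambda_i(k).$$
Lemma 2 with $\lambda=(1-\epsilon)/z$ now gives the upper bound, as in Theorem 2.

For the converse, let $B=1$. For each $g\in\mathcal S$, infect each of $n$ agents on day 1 independently with probability $1/g$. Give each outcome weight $g^{-2}$ times its probability. Every feasible rota has $M$ consecutive days with at most $M$ swabs. Lemma 3, with agents as letters, gives $\mathrm{OPT}\ge(1-11\epsilon)K\gamma$.

Now take $r_v=1/n$ and let $n\to\infty$. At scale $g$, the daily chance of detection converges in probability to $1-e^{-1/g}\ge1/(g+1)$. Detection times are bounded by $T$, so $R(\mathbf r)\le(1+2\epsilon)K$ for large $n$. ∎

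### Proof of Theorem 5

Fix $m=20$. We may assume that $\ell$ is large.

*Upper bound.* Set $T=\ell^2$, and compute $\mathbf q$ with $\sum_iw_i/Q_i\le2\,\mathrm{MEM}$. Divide the agents with $q_v>0$ into bands
$$V_j=\{v:\ell^{-j-1}<q_v\le\ell^{-j}\}.$$
For a nonempty band, let $b_j=\sum_{v\in V_j}q_v$ and $B_j=\lceil b_j\ell^{j-1}\rceil$. Then $|V_j|\le B_jT$.

Run steps 2–4 of Algorithm 1 on $V_j$, with budget $B_j$ and rates $B_jq_v/b_j$. These rates are at most 1. Add $B_j$ swabs per day that cycle through $V_j$, so that each of its agents is swabbed in any $T$ consecutive days. Write each day as $2B_j$ single steps.

Let $N_j$ be the least power of two that is at least $1/b_j$. Since $\sum_j1/N_j\le1$, Kraft's construction of prefix codes gives pairwise disjoint residue classes, one modulo each $N_j$. Run band $j$ on the steps in its class. One of its days then lasts at most $4B_j/b_j$ steps.

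Let $j'$ be the first band that $S_i$ meets. The bands after $j'+1$ contribute at most $\ell^{-j'-1}$ to $Q_i$, which is less than band $j'$ contributes. So some band $j$ contributes an amount $Q'\ge Q_i/3$.

Since $Q'\le\min(b_j,\ell^{1-j})$, the number $\lambda=B_jQ'/(2b_j)$ is at most 1. Mark the letters of band $j$ whose panels meet $S_i$. Each is marked with probability at least $1-e^{-\lambda}$, so Lemma 1 gives
$$\mathbb E\,W(i|\sigma)\le\bigl(\mathbb E\min(G,T)+1\bigr)\frac{4B_j}{b_j}=\frac{O(\gamma)}{Q_i}.$$
Here $\gamma=O(\log\ell/\log\log\ell)$. Sum over $i$.

*Lower bound.* Use the instance from Theorem 4 with $T=\lfloor\sqrt\ell\rfloor$ and $n=T^2$, and delete its empty outbreaks. At each scale this lowers $\mathbb EY_g$ by at most $Te^{-T}$. So Lemma 3 still gives $\mathrm{OPT}=\Omega(K\gamma)$.

For uniform $\mathbf q$, the random set $S$ at scale $g$ satisfies
$$\mathbb E\Bigl[\frac n{|S|}\,;\,S\ne\emptyset\Bigr]\le\mathbb E\,\frac{2n}{|S|+1}\le2g.$$
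Hence $\mathrm{MEM}\le2K$. ∎

## References

1. Adhikari B., Lewis B., Vullikanti A., Jiménez J. M., and Prakash B. A., "Fast and near-optimal monitoring for healthcare acquired infection outbreaks," *PLoS Computational Biology*, vol. 15, no. 9, e1007284, 2019.
2. Leskovec J., Krause A., Guestrin C., Faloutsos C., VanBriesen J., and Glance N., "Cost-effective outbreak detection in networks," in *KDD*, 2007.
3. Heavey J., Cui J., Chen C., Prakash B. A., and Vullikanti A., "Provable sensor sets for epidemic detection over networks with minimum delay," in *AAAI*, 2022.
4. Mahmoody A., Kornaropoulos E. M., and Upfal E., "Optimizing static and adaptive probing schedules for rapid event detection," arXiv:1509.02487, 2015.
5. Cohen E., Hassidim A., Kaplan H., Mansour Y., Raz D., and Tzur Y., "Probe scheduling for efficient detection of silent failures," arXiv:1302.0792, 2013.
6. Cohen E., Kaplan H., and Mansour Y., "Scheduling subset tests: one-time, continuous, and how they relate," in *APPROX*, 2013.
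7. Feige U., "A threshold of ln n for approximating set cover," *Journal of the ACM*, vol. 45, no. 4, 1998.
8. Lyons R., "Random walks, capacity and percolation on trees," *Annals of Probability*, vol. 20, no. 4, 1992.
9. Arora S., Lund C., Motwani R., Sudan M., and Szegedy M., "Proof verification and the hardness of approximation problems," *Journal of the ACM*, vol. 45, no. 3, 1998.
10. Raz R., "A parallel repetition theorem," *SIAM Journal on Computing*, vol. 27, no. 3, 1998.
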